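# Private Mean Estimation for Every Log-Concave Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

For a Gaussian with known covariance $\Sigma$, the error that differential privacy adds to mean estimation is governed by $\operatorname{tr}(\Sigma^{1/2})/n$. We determine what replaces this quantity when the data are a translate of an arbitrary known log-concave distribution. Let $V_n$ be the covariance of Pitman's estimator, the optimal non-private estimator on $n$ samples. For constant $\varepsilon$, the optimal $(\varepsilon,\delta)$-private Euclidean error is
$$\sqrt{\operatorname{tr}(V_n)}+\operatorname{tr}(V_n^{1/2})/\sqrt n,$$
up to logarithmic factors in the sample size, none of which involves the dimension. For uniform noise on a box, the privacy term is $\operatorname{tr}(\Sigma^{1/2})/n^{3/2}$. For isotropic noise, the $d^{1/2}$ samples that Gaussians need for non-trivial error can drop to $d^{1/3}$, and no further. In general, if $n_0$ samples suffice without privacy, then about $n_0+\sqrt{dn_0}$ suffice with it.

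## 1 Introduction

Differential privacy (DP) [DMNS06] limits what a released statistic reveals about any one record. Its statistical cost can be large in high dimensions, and mean estimation is the standard problem in which to measure that cost.

Dagan, Jordan, Yang, Zakynthinou and Zhivotovskiy [DJYZZ24] showed that the cost depends on the spectrum of the data rather than on the ambient dimension. For subgaussian data with known covariance proxy $\Sigma$, they obtain Euclidean error
$$\tilde O\left(\sqrt{\frac{\operatorname{tr}(\Sigma)}{n}}+\frac{\operatorname{tr}(\Sigma^{1/2})}{\varepsilon n}\right),\tag{1}$$
with a nearly matching lower bound for Gaussians.

For a Gaussian, knowing $\Sigma$ means knowing the distribution up to translation. For other distributions, such knowledge can be worth much more. If the noise is uniform on a box, the coordinatewise midrange has error of order $\sqrt{\operatorname{tr}(\Sigma)}/n$, far below the first term of (1).

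It is much less clear that the second term can improve. The midrange relies on extreme records, whose influence privacy must suppress. In one dimension, uniform noise of width $\sigma$ still forces error $\sigma/(\varepsilon n)$, because a shift of that size changes only $O(1/\varepsilon)$ records. Applying (1) to the midranges of disjoint blocks leaves the second term unchanged for every block size.

**Question.** *If the distribution is known up to translation, is $\operatorname{tr}(\Sigma^{1/2})/n$ still the price of privacy? If not, which feature of the distribution sets that price?*

### 1.1 Our contributions

Let $P$ be a known, centered distribution on $\mathbb R^d$ with a log-concave density and covariance $\Sigma$. We observe $X_i=\mu+Z_i$, with $Z_i\sim P$ independent. An estimator is *$\alpha$-accurate* if $\|\hat\mu-\mu\|\le\alpha$ with probability at least $0.9$ for every $\mu\in\mathbb R^d$.

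Let $V_m$ be the covariance of Pitman's estimator [Pit39] on $m$ samples, and define
$$\rho_m=\sqrt{\operatorname{tr}(V_m)}+\frac{\operatorname{tr}(V_m^{1/2})}{\sqrt m},\qquad m^*(\alpha)=\min\{m:\rho_m\le\alpha\}.$$

**Theorem 1.1 (Sample complexity).** *Let $\varepsilon\le1$ and $\delta\le1/2$.*

1. *There is an $\alpha$-accurate $(\varepsilon,\delta)$-DP estimator with $n=\tilde O(m^*(\alpha)\log(1/\delta)/\varepsilon)$ samples.*
2. *Every $\alpha$-accurate $(\varepsilon,\delta)$-DP estimator with $\delta\le c/n$ has $n\ge c\,m^*(\alpha)$.*

Here $c$ is universal, and $\tilde O$ hides only the squared logarithm of $m^*(\alpha)\log(1/\delta)$. No smoothness, symmetry or independence of coordinates is assumed. Two examples show the range of behavior.

| Noise | $V_m$ | Order of $m^*(\alpha)$, for $\alpha\le\sqrt{\operatorname{tr}(\Sigma)}$ |
|---|---|---|
| Gaussian | $\Sigma/m$ | $\operatorname{tr}(\Sigma)/\alpha^2+\operatorname{tr}(\Sigma^{1/2})/\alpha$ |
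| Uniform on a box | $6\Sigma/((m+1)(m+2))$ | $\sqrt{\operatorname{tr}(\Sigma)}/\alpha+(\operatorname{tr}(\Sigma^{1/2})/\alpha)^{2/3}$ |

So the shape of the noise changes the exponent of the privacy term. For isotropic noise, these two examples are the extremes.

**Theorem 1.2 (Isotropic noise).** *If $\Sigma=I_d$ and $\alpha\le\sqrt d$, then*
$$\frac{\sqrt d}{\alpha}+\Big(\frac d\alpha\Big)^{2/3}\lesssim m^*(\alpha)\lesssim\frac d{\alpha^2}+\frac d\alpha .$$

At $\alpha=0.01\sqrt d$, this range runs from $d^{1/3}$ for the cube to $d^{1/2}$ for the Gaussian.

The characterization also gives a bound that does not require computing $V_m$.

**Corollary 1.3.** *If some estimator, private or not, is $\alpha$-accurate with $n_0$ samples, then an $(\varepsilon,\delta)$-DP estimator is $\alpha$-accurate with $\tilde O\big((n_0+\sqrt{dn_0})\log(1/\delta)/\varepsilon\big)$ samples.*

Privately aggregating independent runs of the non-private estimator costs about $n_0\sqrt d$ samples. Without log-concavity, that larger cost can be necessary (Section 5.3).

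The two parts of Theorem 1.1 differ by a factor $1/\varepsilon$, besides logarithms. For noise with independent coordinates, we also find the dependence of the root-trace term on $\varepsilon$. When this term dominates and $n\ge\varepsilon^{-2}$, the optimal error is $\operatorname{tr}(V_n^{1/2})/(\varepsilon\sqrt n)$, up to a factor $O(\sqrt{\log(1/\delta)})$ and constant factors in $n$ (Theorems 4.1 and 5.1).

### 1.2 Techniques

**Upper bound.** The $j$-th record moves Pitman's estimator by a vector with covariance $V_{j-1}-V_j$. Averaged over $m<j\le2m$, this is at most $V_m/m$. Gaussian noise that hides such a vector has norm about $\operatorname{tr}(V_m^{1/2})/\sqrt m$, which explains $\rho_m$.

Privacy, however, must hide every record, even after several others have been deleted. We get there in three steps.

- We extend Borell's lemma to conditional means and covariances (Lemma 2.1). This rules out records whose effect far exceeds both the typical effect and the largest posterior standard deviation.
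- We give each of $O(\log m)$ batches a common Gaussian shift. The posterior becomes strongly log-concave on most of its mass, which bounds that standard deviation.
- We average over subsamples, so that a few nonnegative random variables control all deletions at once.

**Lower bound.** Score attacks correlate the output with the gradient of the log-likelihood. For uniform noise, this gradient vanishes on the interior of the support. We instead transport the error of Pitman's estimator, conditionally on the differences between records, to a standard Gaussian vector. The slicing theorem [KL25] makes every accurate estimator correlate with this vector, and privacy limits the correlation. The resulting bound involves a random posterior covariance, which we convert to $V_m$ by doubling the sample.

### 1.3 Related work

**Private mean estimation.** Noise with covariance proportional to $\Sigma^{1/2}$ is used in [ALNP23, DJYZZ24]. The root-trace also appears in the analysis of unbiased mechanisms on bounded domains [NT24]. Gaucher et al. [GLSUZ26] show that (1) is unattainable when the Gaussian covariance is unknown. Smith [Smi11] treats asymptotically normal estimators, and McMillan, Smith and Ullman [MSU22] obtain instance-optimal results for one-parameter problems. Our lower bound follows the fingerprinting paradigm [BUV14, KLSU19, CWZ23].

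**Location estimation.** Non-private finite-sample theory includes inequalities for Pitman's estimator [KYBM13], bounds through Gaussian smoothing [GLP23], and univariate bounds through the Hellinger modulus [CV25]. We know of no earlier characterization of private sample complexity for general log-concave location families in high dimension.

**Stability under deletions.** Our release procedure is a form of propose-test-release [DL09], based on the deletion sensitivity of [KL21, GKKMMZ23]. Its averaging over intertwined nested sets follows [BHS23]. Stability through bagging is studied in [SBW24].

**Comparison with [DJYZZ24].** Their algorithm runs in polynomial time, needs only $\Sigma$, and has no factor $1/\varepsilon$ in the statistical term. Ours uses the whole density, and we make no claim about its running time. In return, it is near-optimal for each log-concave shape at constant $\varepsilon$, and it can beat both terms of (1) polynomially.

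### 1.4 Organization

Section 2 collects the tools. Section 3 gives the general estimator, and Section 4 treats independent coordinates. Section 5 proves the lower bounds and completes the proofs of the statements above.

## 2 Preliminaries

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\operatorname{Ent}$ denotes differential entropy. The letters $c,C$ denote positive universal constants that may change between occurrences.

### 2.1 Differential privacy

Two data sets are neighbors if they differ in one record. An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(x)\in E]\le e^\varepsilon\Pr[\mathcal M(x')\in E]+\delta$ for all neighbors $x,x'$ and events $E$.

We use composition, the Laplace mechanism and the Gaussian mechanism [DR14]. For $\varepsilon<1$ and Euclidean sensitivity $s$, the last of these needs standard deviation $s\sqrt{2\log(1.25/\delta)}/\varepsilon$. Running a $(1,\delta)$-DP algorithm on a uniformly random subset of fixed size at most $\varepsilon n/2$ is $(\varepsilon,\delta)$-DP [BBG18].

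### 2.2 Pitman's estimator

We need the definition for dependent noise as well. Let $Y_i=\mu+N_i$, where $(N_i)$ has a known, centered, jointly log-concave density. Let $R=(Y_i-Y_1)_{i>1}$ be the *differences*, and set
$$T=Y_1-\mathbb E[N_1\mid R],\qquad F=T-\mu,\qquad A=\operatorname{Cov}(N_1\mid R).$$
Equivalently, $T$ and $A$ are the mean and covariance of the posterior of $\mu$ under the flat prior. Given $R$, the vector $\mu-T$ is distributed as a centered posterior draw. On data for which the posterior is undefined, put $T=0$.

The pair $(N_1,R)$ is log-concave. So, given $R$, the error $F$ is centered and log-concave with covariance $A\succ0$, and $\operatorname{Cov}(T)=\mathbb EA$. The construction commutes with invertible linear maps.

Any other translation-equivariant estimator $T'$ differs from $T$ by a function of $R$. Hence
$$\operatorname{Cov}(T')=\operatorname{Cov}(T)+\operatorname{Cov}(T'-T).\tag{2}$$
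Ignoring a record, or averaging over $j$ blocks, gives
$$V_{m+1}\preceq V_m,\qquad V_{jm}\preceq V_m/j,\qquad\rho_{jm}\le\rho_m/\sqrt j.\tag{3}$$

### 2.3 Concentration bounds

We use the following known facts.

- **Prékopa–Leindler.** If $0<\lambda<1$ and nonnegative functions satisfy $g((1-\lambda)y+\lambda y')\ge g_0(y)^{1-\lambda}g_1(y')^\lambda$ for all $y,y'$, then $\int g\ge(\int g_0)^{1-\lambda}(\int g_1)^\lambda$. In particular, marginals and convolutions preserve log-concavity.
- **One dimension** [LV07]. A log-concave variable with standard deviation $s$ has density at most $1/s$, and mass at least $1/e$ on each side of its mean.
- **Borell's lemma** [Bor74]. If $\Theta$ is log-concave and $\Pr[\|\Theta\|\le s]\ge0.9$, then $(\mathbb E\|\Theta\|^p)^{1/p}\le Cps$ for $p\ge1$.
- **Slicing** [KL25]. If $\Theta$ has a log-concave density on $\mathbb R^j$, then $\operatorname{Ent}(\Theta)\ge\frac12\log\det\operatorname{Cov}(\Theta)-Cj$.

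A conditional mean need not have a log-concave law. The next lemma shows that it still satisfies a form of Borell's bound.

**Lemma 2.1.** *Let $(\Theta,Y)$ have a log-concave density. Put $\psi(y)=\mathbb E[\Theta\mid Y=y]$ and $A(y)=\operatorname{Cov}(\Theta\mid Y=y)$. Let $t>1$.*

*(a) Let $\Phi(A)$ be $\|A\|^{1/2}$, $\sqrt{\operatorname{tr}(A)}$ or $\operatorname{tr}(A^{1/2})$. If $\Pr[\Phi(A(Y))\le s]\ge0.9$, then $\Pr[\Phi(A(Y))>70ts]\le e^{-t}$.*

*(b) If $\Pr[\|\psi(Y)\|\le s\text{ and }\|A(Y)\|\le s^2]\ge0.9$, then $\Pr[\|\psi(Y)\|>9ts]\le e^{-t}$.*

*Proof.* Let $p$ be the density of $Y$, and let $\lambda=1/t$. Take $y,y'$ of positive density, put $z=(1-\lambda)y+\lambda y'$, and suppose that
$$p(z)\le10\,p(y)^{1-\lambda}p(y')^\lambda.\tag{4}$$
For a unit vector $u$, write $s_u(y)=\sqrt{u^\top A(y)u}$ and $q_u(y)=\langle u,\psi(y)\rangle+s_u(y)/10$. The one-dimensional facts give
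$$\Pr[\langle u,\Theta\rangle\ge q_u(y)\mid Y=y]\ge1/e-1/10\ge1/4,$$
and likewise at $y'$.

The function $(y,q)\mapsto p(y)\Pr[\langle u,\Theta\rangle\ge q\mid Y=y]$ is a marginal of a log-concave function, so it is log-concave. Together with (4), this gives
$$\Pr[\langle u,\Theta\rangle\ge(1-\lambda)q_u(y)+\lambda q_u(y')\mid Y=z]\ge1/40.$$
By Chebyshev's inequality,
$$(1-\lambda)q_u(y)+\lambda q_u(y')\le\langle u,\psi(z)\rangle+7s_u(z).$$
Adding this inequality for $u$ and $-u$, and separately maximizing it over $u$, yields
$$A(y')\preceq(70t)^2A(z),\qquad\|\psi(y')\|\le t\big(\|\psi(y)\|+\|\psi(z)\|+7\|A(z)\|^{1/2}\big).\tag{5}$$

In either part of the lemma, let $\mathcal G$ be the set in the hypothesis and $\mathcal B$ the set in the conclusion. If $y,z\in\mathcal G$ and $y'\in\mathcal B$, then (5) fails, so (4) fails. Prékopa–Leindler therefore applies to
$$g_0=p\mathbf 1_{\mathcal G},\qquad g_1=p\mathbf 1_{\mathcal B},\qquad g=p\,(\mathbf 1_{\mathcal G^c}+\tfrac1{10}\mathbf 1_{\mathcal G}).$$
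(For $z\notin\mathcal G$, its hypothesis follows from the log-concavity of $p$.) We obtain $0.19\ge0.9^{1-\lambda}\Pr[Y\in\mathcal B]^\lambda$, so $\Pr[Y\in\mathcal B]\le e^{-t}$. ∎

## 3 Near-optimal algorithm for a known shape

The estimator computes a statistic that is stable under deletions and then releases it privately. For the release step, define
$$k(\varepsilon,\delta)=8\lceil2\log(100/\delta)/\varepsilon\rceil .$$

> **Procedure $\mathrm{Release}_{\varepsilon,\delta,\Delta}$.** Let $k=k(\varepsilon,\delta)\le n$. The input is a vector $U_J(x)$ for each $J\subseteq[n]$ of size $k$, where $U_J$ depends only on records outside $J$.
>
> 1. For $0\le h\le k$, let $B_h(x)$ be the set of $v\in\mathbb R^d$ for which there is a set $K$ with $|K|\le h$ such that $\|U_J(x)-v\|\le\Delta$ for every $J\supseteq K$ of size $k$.
> 2. Let $\operatorname{score}(x)=\min\{h:B_h(x)\ne\emptyset\}$. Return $\bot$ if $\operatorname{score}(x)>k/4$ or $\operatorname{score}(x)+\operatorname{Lap}(2/\varepsilon)>k/8$.
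> 3. Let $c_h(x)$ be the center of the smallest ball containing $B_h(x)$. Let $\hat U(x)$ be the average of $c_h(x)$ over $k/4\le h<k/2$.
> 4. Return $\hat U(x)+\mathcal N(0,64\Delta^2I_d/\varepsilon)$.

**Lemma 3.1.** *Release is $(\varepsilon,\delta)$-DP. If all the $U_J(x)$ lie within $\Delta$ of a point $v$, then it returns $\bot$ with probability at most $0.01$, and $\|\hat U(x)-v\|\le2\Delta$.*

The proof is in Section 3.2. In the following algorithm, $C_1$ and $C_2$ are sufficiently large universal constants.

> **Algorithm 1: Private Pitman estimator.** Given $m$ and $\delta$, set $k=k(1,\delta)$, $L=\lceil C_1\log(2m)\rceil$ and $b=\lceil4km\log(km)\rceil$. The input has $Lb$ records.
>
> 1. Multiply each record by $Q^{-1/2}$, where $Q=8V_m+\frac1m\operatorname{tr}(V_m^{1/2})V_m^{1/2}$.
> 2. Split the indices into $L$ batches of size $b$. Draw independent $G_1,\dots,G_L\sim\mathcal N(0,I_d)$, and put $Y_i=X_i+G_\ell$ for $i$ in batch $\ell$.
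> 3. For an index set $S$, let $T_S$ be Pitman's estimator from $(Y_i)_{i\in S}$, treating the $G_\ell$ as unobserved noise. Let $\mathcal S_j$ be the family of sets with exactly $j$ indices in each batch. Let $\tilde V_j=\operatorname{Cov}(T_S)$ for $S\in\mathcal S_j$.
> 4. Choose $j\in\{m+1,\dots,2m\}$ minimizing $\operatorname{tr}(\tilde V_{j-1}-\tilde V_j)$. This choice does not use the data.
> 5. For $|J|\le k$, let $U_J$ be the average of $T_S$ over the sets $S\in\mathcal S_j$ disjoint from $J$.
> 6. Run $\mathrm{Release}_{1,\delta,C_2}$ and multiply its output by $Q^{1/2}$.

**Theorem 3.2.** *Algorithm 1 is $(1,\delta)$-DP and has error at most $C\rho_m$ with probability $0.9$. For $\varepsilon\le1$, the same error is achievable under $(\varepsilon,\delta)$-DP with*
$$n\le C\,\frac{m\Lambda}{\varepsilon}\log^2(m\Lambda),\qquad\Lambda=\log(100/\delta).$$

### 3.1 Accuracy analysis

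We work in the rescaled coordinates. There, $V_m$ becomes a matrix $\bar V$ with
$$\bar V\preceq I_d/8,\qquad\operatorname{tr}(\bar V)\le m.\tag{6}$$
Write $R_S$ and $A_S$ for the differences and posterior covariance associated with $T_S$.

**Lemma 3.3.** *For $S\in\mathcal S_j$, we have $\mathbb E\|A_S\|\le C/L$.*

*Proof.* Apply the ordinary Pitman estimator, the one for independent noise, to the records of $S$ in batch $\ell$. The result is $T^{(\ell)}=\mu+F_\ell+G_\ell$, where $\operatorname{Cov}(F_\ell)\preceq\bar V$.

Given the differences $R_\ell$ within that batch, let $e^{-\phi_\ell}$ be the density of $F_\ell+G_\ell$. It is smooth and log-concave. Differentiating the Gaussian convolution gives
$$\nabla^2\phi_\ell(F_\ell+G_\ell)=I_d-M_\ell,\qquad M_\ell=\operatorname{Cov}(F_\ell\mid R_\ell,F_\ell+G_\ell).$$
The matrices $M_\ell$ are independent, with $0\preceq M_\ell\preceq I_d$ and $\mathbb EM_\ell\preceq\bar V$. Since $e^{M_\ell}\preceq I_d+2M_\ell$, we have $\log\mathbb Ee^{M_\ell}\preceq2\bar V$.

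The inequality $\mathbb E\operatorname{tr}\exp\sum_\ell M_\ell\le\operatorname{tr}\exp\sum_\ell\log\mathbb Ee^{M_\ell}$ of [Tro12], together with (6), gives
$$\mathbb E\operatorname{tr}\big(e^{\sum_\ell M_\ell}-I_d\big)\le\operatorname{tr}\big(e^{2L\bar V}-I_d\big)\le2Lm\,e^{L/4}.$$
For large enough $C_1$, it follows that
$$\Pr\Big[\Big\|\sum_\ell M_\ell\Big\|>L/2\Big]\le\frac{2Lm\,e^{L/4}}{e^{L/2}-1}\le0.01.$$

The posterior given $(Y_i)_{i\in S}$ is proportional to $e^{-\Psi}$, where $\Psi(\theta)=\sum_\ell\phi_\ell(T^{(\ell)}-\theta)$. Its mass on $\mathcal G=\{\nabla^2\Psi\succeq(L/2)I_d\}$ equals $\Pr[\|\sum_\ell M_\ell\|\le L/2\mid R_S]$. By Markov's inequality, this mass is at least $0.9$ with probability at least $0.9$.

We claim that any such posterior has covariance at most $(54/L)I_d$. By adding $\gamma\|\theta\|^2$ to $\Psi$ and later letting $\gamma\to0$, we may assume that the Hessian is uniformly positive and that $\mathcal G$ has mass at least $0.8$. The Hessian is also bounded.

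Write $\theta=(s,y)$, where $s$ is the coordinate along an arbitrary unit vector, and let $g=e^{-\varphi}$ be the density of $s$. The Brascamp–Lieb variance inequality [BL76] bounds $\operatorname{Var}(\Psi_s\mid s)$ by $\mathbb E[\Psi_{sy}\Psi_{yy}^{-1}\Psi_{ys}\mid s]$. Hence
$$\varphi''(s)=\mathbb E[\Psi_{ss}\mid s]-\operatorname{Var}(\Psi_s\mid s)\ge\mathbb E[\Psi_{ss}-\Psi_{sy}\Psi_{yy}^{-1}\Psi_{ys}\mid s]\ge\tfrac L2\Pr[\mathcal G\mid s].$$
Let $s_-<s_+$ be the lower and upper quartiles of $g$. If $\varphi'(s_+)>0$, convexity gives $1/4=\int_{s_+}^\infty g\le g(s_+)/\varphi'(s_+)$. So in all cases $\varphi'(s_+)\le4\|g\|_\infty$, and similarly $-\varphi'(s_-)\le4\|g\|_\infty$. The part of $\mathcal G$ between the quartiles has mass at least $0.3$, so
$$0.3\cdot\frac L2\le\int_{s_-}^{s_+}\varphi''g\le8\|g\|_\infty^2\le\frac8{\operatorname{Var}(s)}.$$
This proves the claim. Thus $\Pr[\|A_S\|\le54/L]\ge0.9$, and Lemma 2.1(a) bounds the expectation. ∎

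Call a set *$\ell$-deficient* if it has $j-1$ indices in batch $\ell$ and $j$ in every other batch. For such a set $S$, let
$$\Gamma(S)=\max\{\|T_{S\cup\{i\}}-T_S\|:\ i\notin S\text{ in batch }\ell\}.$$

**Lemma 3.4.** *For every $\ell$-deficient $S$, we have $\mathbb E\,\Gamma(S)^2\le C\log^2(b)/L$.*

*Proof.* Comparison with the average of the batch estimators gives $\tilde V_m\preceq(I_d+\bar V)/L$. On the other hand, the error of any equivariant estimator is $\bar G=L^{-1}\sum_\ell G_\ell$ plus a function of $(Z_i)$ and $(G_\ell-\bar G)$. These two terms are independent, so $\tilde V_{2m}\succeq I_d/L$. By telescoping and (6), the chosen $j$ satisfies $\operatorname{tr}(\tilde V_{j-1}-\tilde V_j)\le1/L$.

The set $S$ contains a member of $\mathcal S_{j-1}$. So (2) gives, for each admissible $i$,
$$\mathbb E\|T_{S\cup\{i\}}-T_S\|^2\le1/L.$$

Now condition on $R_S$. The pair $(T_S-\mu,\ Y_i-T_S)$ has a log-concave density. Given the second component, the first has mean $T_S-T_{S\cup\{i\}}$ and covariance $A_{S\cup\{i\}}$. By Markov's inequality, Lemma 2.1(b) applies with
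$$s^2=10\,\mathbb E\big[\|T_{S\cup\{i\}}-T_S\|^2+\|A_{S\cup\{i\}}\|\ \big|\ R_S\big].$$
This value is the same for all admissible $i$, so $\Pr[\Gamma(S)>9ts\mid R_S]\le be^{-t}$. Integrate over $t$, and use $\mathbb Es^2\le C/L$, which follows from Lemma 3.3. ∎

**Lemma 3.5.** *With probability at least $0.98$, we have $\|U_J-U_\emptyset\|\le C_2$ for all $|J|\le k$.*

*Proof.* Let $\bar\Gamma_\ell$ be the average of $\Gamma(S)$ over all $\ell$-deficient sets. Fix $|J|<k$ and an index $i\notin J$ in batch $\ell$. Then
$$U_J=(1-w)U_{J\cup\{i\}}+wU',$$
where $U'$ averages over the sets that avoid $J$ and contain $i$, and $w\le j/(b-k)\le4m/b$.

Draw a uniform $\ell$-deficient set $S$ avoiding $J\cup\{i\}$. Adding $i$ gives a uniform term of $U'$. Adding a uniform index of batch $\ell$ outside $S\cup J\cup\{i\}$ gives a uniform term of $U_{J\cup\{i\}}$. The two resulting estimates differ by at most $2\Gamma(S)$.

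At least a fraction $1-2mk/b\ge1/2$ of all $\ell$-deficient sets avoid $J\cup\{i\}$. As $\Gamma\ge0$, its average over these sets is at most $2\bar\Gamma_\ell$. Thus $\|U_J-U_{J\cup\{i\}}\|\le16m\bar\Gamma_\ell/b$, and so
$$\max_{|J|\le k}\|U_J-U_\emptyset\|\le\frac{16km}b\max_\ell\bar\Gamma_\ell .$$
Lemma 3.4 gives $\mathbb E\max_\ell\bar\Gamma_\ell^2\le\sum_\ell\mathbb E\bar\Gamma_\ell^2\le C\log^2b$. Since $km\log(b)/b\le C$, Markov's inequality completes the proof. ∎

*Proof of accuracy in Theorem 3.2.* By Lemmas 3.1 and 3.5, with probability $0.97$ Release returns the sum of $U_\emptyset$, a vector of norm at most $2C_2$, and a draw from $\mathcal N(0,64C_2^2I_d)$. By convexity,
$$\mathbb E\|Q^{1/2}(U_\emptyset-\mu)\|^2\le\operatorname{tr}(Q\tilde V_j)\le2\operatorname{tr}(Q).$$
So in the original coordinates the error is at most $C\sqrt{\operatorname{tr}(Q)}$ with probability $0.9$. Finally, $\operatorname{tr}(Q)\le8\rho_m^2$. ∎

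### 3.2 Privacy analysis

*Proof of Lemma 3.1.* Let $x,x'$ differ at index $i$. Adding $i$ to $K$ shows that, for $h<k$,
$$B_h(x)\subseteq B_{h+1}(x)\cap B_{h+1}(x').$$
Hence the score has sensitivity one. Each $B_h$ is compact. For $h\le k/2$ it has diameter at most $2\Delta$, because any two witnesses $K,K'$ lie in a common $J$. If $v\in B_0(x)$, then $v$ lies in every $B_h(x)$, so $\|\hat U(x)-v\|\le2\Delta$.

Each tail of the Laplace variable beyond $k/8$ has mass $\frac12e^{-\varepsilon k/16}\le\delta/200$. This proves the claim about $\bot$. It also proves privacy when either score exceeds $k/4$, since both runs then return $\bot$ with probability at least $1-\delta$.

Suppose that both scores are at most $k/4$. For compact sets $B\subseteq B'$, the centers and radii of the smallest enclosing balls satisfy
$$\|c(B)-c(B')\|^2\le r(B')^2-r(B)^2.$$
Indeed, by minimality, some $a\in B$ has $\|a-c(B)\|=r(B)$ and $\langle a-c(B),c(B')-c(B)\rangle\le0$.

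Apply this to the inclusions above and sum over $k/4\le h<k/2$. The right-hand sides telescope, giving
$$\sum_h\|c_h(x)-c_{h+1}(x)\|^2\le4\Delta^2,$$
$$\sum_h\big(\|c_h(x')-c_{h+1}(x)\|^2+\|c_h(x)-c_{h+1}(x')\|^2\big)\le8\Delta^2.$$
Therefore $\sum_h\|c_h(x)-c_h(x')\|^2\le24\Delta^2$, and $\|\hat U(x)-\hat U(x')\|\le10\Delta/\sqrt k$. By the choice of $k$, standard deviation $8\Delta/\sqrt\varepsilon$ suffices for the Gaussian mechanism with parameters $(\varepsilon/2,\delta)$. Composition with the Laplace test gives $(\varepsilon,\delta)$. ∎

Lemma 3.1 applies for each fixed value of the shifts $G_\ell$, so Algorithm 1 is $(1,\delta)$-DP. Running it on a random subset of $n=\lceil2Lb/\varepsilon\rceil$ records completes the proof of Theorem 3.2.

## 4 Handling small $\varepsilon$ for independent coordinates

For a box, subsampling gives the term $\operatorname{tr}(\Sigma^{1/2})/(\varepsilon n)^{3/2}$. The next result improves this to $\operatorname{tr}(\Sigma^{1/2})/(\varepsilon n^{3/2})$, at the cost of a larger coefficient on the statistical term.

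**Theorem 4.1.** *Suppose that $P$ has independent coordinates. Let $\varepsilon\le1$, $\delta\le1/2$ and $m\ge k=k(\varepsilon,\delta)$. There is an $(\varepsilon,\delta)$-DP estimator on $2m$ samples whose error, with probability $0.9$, is at most*
$$C\,\frac{\operatorname{tr}(V_m^{1/2})\sqrt{\log(1/\delta)}}{\varepsilon\sqrt m}+C(k\log m)^3\sqrt{\operatorname{tr}(V_m)}.$$

*Proof.* Pitman's estimator acts coordinatewise, so $V_m$ is diagonal. Put $p=\lceil k\log(2m)\rceil+5$, and rescale by $Q^{-1/2}$, where
$$Q=p^5V_m+\frac km\operatorname{tr}(V_m^{1/2})V_m^{1/2}.$$
Then $V_m$ becomes $\bar V$, with $\bar V_{ii}\le p^{-5}$ and $\operatorname{tr}(\bar V)\le m/k$. Telescoping in steps of $k$ gives an $n\in[m+k,2m]$ with $\operatorname{tr}(V_{n-k}-V_n)\le2$ in these coordinates.

Let $T$ be Pitman's estimator on the first $n$ records, and let $U_J$ be Pitman's estimator after deleting $J$. For fixed $J$ of size $k$, the vector $D=U_J-T$ has independent coordinates, and $\mathbb E\|D\|^2\le2$ by (2).

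Apply Borell's lemma conditionally on the differences, and then Lemma 2.1(a). This shows that a univariate Pitman error of variance $v$ has $L_{2p}$ norm at most $Cp^2\sqrt v$. Hence
$$\big\|\max_iD_i^2\big\|_{L_p}\le Cp^4\Big(\sum_i\bar V_{ii}^p\Big)^{1/p}\le\frac Cp(p^5m)^{1/p}\le\frac Cp.$$
Independent nonnegative variables satisfy $\|\sum_i\xi_i\|_{L_p}\le C\sum_i\mathbb E\xi_i+Cp\|\max_i\xi_i\|_{L_p}$ [BBLM05]. So $\|D\|^2$ has $L_p$ norm at most $C$, and $\Pr[\|D\|>\Delta]\le e^{-p}$ for a universal constant $\Delta$.

There are at most $(2m)^k$ sets $J$. Thus all the $U_J$ lie within $\Delta$ of $T$ with probability $1-e^{-5}$. Apply $\mathrm{Release}_{\varepsilon,\delta,\Delta}$ and undo the rescaling. As in Section 3.1, the error is at most $C\sqrt{\operatorname{tr}(Q)/\varepsilon}$, which implies the stated bound. ∎

## 5 Lower bounds

### 5.1 Lower bound for every shape

**Theorem 5.1.** *There are a universal integer $C_0$ and a universal $c>0$ with the following property. For every log-concave $P$ and every $n$, there is an $a>0$ such that, if an $(\varepsilon,\delta)$-DP estimator on $n$ samples has $\delta\le c/n$ and error at most $\alpha$ with probability $2/3$ for all $\mu\in[-a,a]^d$, then*
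$$\alpha\ge c\sqrt{\operatorname{tr}(V_{C_0n})}\qquad\text{and}\qquad\alpha\ge c\,\frac{\operatorname{tr}(V_{C_0n}^{1/2})}{\sqrt{1+\varepsilon^2n}}.$$
*The first inequality holds without privacy.*

The proof uses three lemmas. The first constructs the Gaussian test vector.

**Lemma 5.2.** *There is a universal $c_0\in(0,1)$ with the following property. If $F$ is centered and log-concave with covariance $A\succ0$, then some function $W$ of $F$ has law $\mathcal N(0,I_d)$ and satisfies*
$$\Pr[\langle F,W\rangle\ge c_0\operatorname{tr}(A^{1/2})]\ge c_0.$$

*Proof.* Work in an eigenbasis of $A$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Use the Knothe–Rosenblatt map: given $F_{<j}$, write $F_j=\tau_j(W_j)$ with $\tau_j$ increasing and $W_j$ standard normal. Then $W\sim\mathcal N(0,I_d)$. Gaussian integration by parts, Jensen's inequality and a change of variables give
$$\mathbb EF_jW_j=\mathbb E\tau_j'(W_j)\ge\exp\mathbb E\log\tau_j'(W_j)=\frac{e^{\operatorname{Ent}(F_j\mid F_{<j})}}{\sqrt{2\pi e}}=:a_j.$$
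Slicing, applied to $(F_1,\dots,F_i)$, shows that $\prod_{j\le i}a_j\ge\prod_{j\le i}b_j$ for every $i$, where $b_j=c\sqrt{\lambda_j}$. The $b_j$ are nonincreasing, so summation by parts gives
$$\sum_j(a_j-b_j)\ge\sum_jb_j\log(a_j/b_j)\ge0.$$
Thus $\mathbb E\langle F,W\rangle\ge c\operatorname{tr}(A^{1/2})$. By Borell's lemma,
$$\|\langle F,W\rangle\|_{L_2}\le\sum_j\|F_j\|_{L_4}\|W_j\|_{L_4}\le C\operatorname{tr}(A^{1/2}).$$
The Paley–Zygmund inequality completes the proof. ∎

The second lemma is a version of the max-information bound for product distributions [RRST16].

**Lemma 5.3.** *Let $\xi\in\mathbb R^d$ be the output of an $(\varepsilon,\delta)$-DP algorithm on $Z\sim P^n$, and suppose that $w(Z)\sim\mathcal N(0,I_d)$. For $t>0$,*
$$\Pr\big[|\langle\xi,w(Z)\rangle|>t\|\xi\|\sqrt{1+\varepsilon^2n}\big]\le8/t^2+2n\delta.$$

*Proof.* Let $\nu_i$ be the conditional law of $Z_i$ given $(\xi,Z_{<i})$. By privacy, replacing the last entry of $(\xi,Z_{<i},Z_i)$ with an independent draw from $P$ gives an $(\varepsilon,\delta)$-indistinguishable law. Hence each of the measures $(\nu_i-e^\varepsilon P)_+$ and $(e^{-\varepsilon}P-\nu_i)_+$ has expected mass at most $\delta$.

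Discard the singular part of $\nu_i$, clip its density with respect to $P$ to $[e^{-\varepsilon},e^\varepsilon]$, and normalize. The resulting law $\tilde\nu_i$ has expected total variation distance at most $2\delta$ from $\nu_i$. Its log-density lies in $[-2\varepsilon,2\varepsilon]$, which implies $\operatorname{KL}(\tilde\nu_i\|P)\le2\varepsilon^2$ [BS16].

Given $\xi$, generate $\tilde Z$ sequentially from the kernels $\tilde\nu_i$. Stepwise maximal coupling gives $\Pr[\tilde Z\ne Z]\le2n\delta$. By the chain rule, the law of $\tilde Z$ given $\xi$ has divergence at most $2\varepsilon^2n$ from $P^n$.

For a fixed unit vector $u$, we have $\mathbb Ee^{\langle u,w(Z)\rangle^2/4}=\sqrt2$. So for $\xi\neq0$, the Donsker–Varadhan inequality gives
$$\mathbb E\big[\langle\xi/\|\xi\|,w(\tilde Z)\rangle^2\mid\xi\big]\le8\varepsilon^2n+2\log2.$$
Apply Markov's inequality. ∎

The third lemma passes from the random posterior covariance to a deterministic matrix. Jensen's inequality gives $\mathbb E\operatorname{tr}(A^{1/2})\le\operatorname{tr}(V_n^{1/2})$, which is the wrong direction. Doubling the sample reverses it.

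**Lemma 5.4.** *If $A$ is the posterior covariance for $n$ samples, then $\operatorname{tr}(V_{2n}^{1/2})\le\mathbb E\operatorname{tr}(A^{1/2})$.*

*Proof.* Take independent copies $(T,A)$ and $(T',A')$. Put $H=(A^{-1}+A'^{-1})^{-1}$ and $\bar H=\mathbb EH\succ0$. The estimator $H(A^{-1}T+A'^{-1}T')$ is equivariant with covariance $\bar H$, so $V_{2n}\preceq\bar H$.

We use an extremal-position argument, as in the construction of Lewis position. By homogeneity and compactness, some nonzero $d\times d$ matrix $B$ attains
$$\kappa=\min_{B\ne0}\frac{\mathbb E\operatorname{tr}((BAB^\top)^{1/2})}{\operatorname{tr}((B\bar HB^\top)^{1/2})}.$$
For $M\succeq0$ and symmetric $E$, the nuclear norm of $(I_d+tE)M^{1/2}$ has derivative $\operatorname{tr}(EM^{1/2})$ at $t=0$. Its difference quotients are bounded by $\|E\|\operatorname{tr}(M^{1/2})$. Perturbing the minimizer to $(I_d+tE)B$, for every symmetric $E$, therefore gives
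$$\mathbb E\big[(BAB^\top)^{1/2}\big]=\kappa\,(B\bar HB^\top)^{1/2}.$$
Since $H\preceq A$ and $H\preceq A'$, operator monotonicity of the square root gives
$$\operatorname{tr}(BHB^\top)\le\operatorname{tr}\big((BAB^\top)^{1/2}(BA'B^\top)^{1/2}\big).$$
Taking expectations and using independence, we obtain $\operatorname{tr}(B\bar HB^\top)\le\kappa^2\operatorname{tr}(B\bar HB^\top)$. Hence $\kappa\ge1$. Evaluating the ratio at $I_d$ proves the lemma. ∎

*Proof of Theorem 5.1.* Let $\beta=c_0/200$. Run the estimator on a sufficiently large constant number of disjoint samples. Return an output that lies within $2\alpha$ of a majority of the outputs, if there is one, and $0$ otherwise. This gives an $(\varepsilon,\delta)$-DP estimator $\mathcal M$ on $N=O(n)$ records, with error at most $3\alpha$ with probability $1-\beta$. Take $c$ small enough that $2N\delta\le\beta$.

Let $R,F,A$ be the Pitman quantities for $Z\sim P^N$, and consider two experiments.

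- In the first, $\mu$ is uniform on $[-a,a]^d$ and independent of $Z$.
- In the second, $T$ is uniform on $[-a,a]^d$ and independent of $Z$, and $\mu=T-F$.

Their total variation distance tends to zero as $a\to\infty$. Fix $a$ so that it is at most $\beta$, and work in the second experiment. The data are a function of $(T,R)$. So $\eta=\mathcal M(X)-T$ is independent of $Z$ given $R$. The estimation error is $\xi=F+\eta$, and $\Pr[\|\xi\|>3\alpha]\le2\beta$.

*The statistical term.* With probability at least $1-20\beta\ge0.9$ over $R$, we have $\Pr[\|\xi\|\le3\alpha\mid R]\ge0.9$. For such $R$, some fixed vector $v$ satisfies $\Pr[\|F+v\|\le3\alpha\mid R]\ge0.9$. Borell's lemma then gives $\operatorname{tr}(A)\le C\alpha^2$. By Lemma 2.1(a),
$$\operatorname{tr}(V_N)=\mathbb E\|F\|^2\le C\alpha^2.\tag{7}$$

*The privacy term.* Apply Lemma 5.2 to the law of $F$ given $R$, choosing the eigenbasis measurably. The resulting $W$ is a function of $Z$, and it is standard Gaussian given $(R,\eta)$. Outside an event of probability $6\beta$, all of the following hold:
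$$\|\xi\|\le3\alpha,\qquad|\langle\xi,W\rangle|\le C\alpha\sqrt{1+\varepsilon^2N},\qquad\|F\|\le C\alpha,\qquad|\langle\eta,W\rangle|\le C\|\eta\|.$$
The second bound is Lemma 5.3, applied for fixed $\mu$ in the first experiment and then transferred to the second. The third follows from (7), and the fourth from the conditional Gaussian law of $W$.

Since $F=\xi-\eta$ and $\|\eta\|\le\|\xi\|+\|F\|$, we get
$$\Pr[\langle F,W\rangle>s]\le6\beta\le c_0/10,\qquad s=C\alpha\sqrt{1+\varepsilon^2n}.$$
By Lemma 5.2, the left-hand side is at least $c_0\Pr[\operatorname{tr}(A^{1/2})>s/c_0]$. Hence $\operatorname{tr}(A^{1/2})\le s/c_0$ with probability $0.9$. Lemmas 5.4 and 2.1(a) now give
$$\operatorname{tr}(V_{2N}^{1/2})\le\mathbb E\operatorname{tr}(A^{1/2})\le Cs.$$
Take $C_0=2N/n$. ∎

*Proof of Theorem 1.1.* By (3), $C\rho_m\le\alpha$ for some $m=O(m^*(\alpha))$. Theorem 3.2 then gives part 1. For part 2, Theorem 5.1 with $\varepsilon\le1$ gives $\rho_{C_0n}\le C\alpha$. By (3), $m^*(\alpha)=O(n)$. ∎

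*Proof of Corollary 1.3.* By the non-private part of Theorem 5.1 and (3), $\operatorname{tr}(V_{m_0})\le\alpha^2$ for some $m_0=O(n_0)$. Cauchy–Schwarz and (3) give
$$\rho_{jm_0}\le\frac\alpha{\sqrt j}+\frac{\alpha\sqrt d}{j\sqrt{m_0}}.$$
Taking $j=\lceil4+2\sqrt{d/m_0}\rceil$ shows that $m^*(\alpha)\le5m_0+2\sqrt{dm_0}$. ∎

### 5.2 The cube is the easiest isotropic shape

*Proof of Theorem 1.2.* The upper bound follows from $V_m\preceq I_d/m$. For the lower bound, it suffices to show that $\det(V_m)^{1/(2d)}\ge c/m$. The AM–GM inequality then gives $\rho_m\ge c(\sqrt d/m+d/m^{3/2})$.

The case $m=1$ is immediate, so let $m\ge2$. Take an additional independent $Z_0\sim P$, and put $Y_i=(1-1/m)Z_i+Z_0/m$. Let $f$ be the density of $P$. Convexity of $-\log f$ gives
$$\operatorname{Ent}(Y_i)\le\mathbb E[-\log f(Y_i)]\le\operatorname{Ent}(Z_1).$$
The differences of the $Y_i$ are $(1-1/m)R$, and $\operatorname{Ent}(Y_1\mid R)\ge\operatorname{Ent}(Z_0/m)$. Therefore
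$$m\operatorname{Ent}(Z_1)\ge\operatorname{Ent}(Y_1,\dots,Y_m)\ge\operatorname{Ent}(R)+(m-1)d\log(1-\tfrac1m)+\operatorname{Ent}(Z_1)-d\log m.$$
The left-hand side equals $\operatorname{Ent}(R)+\operatorname{Ent}(F\mid R)$. Using slicing, we obtain
$$\operatorname{Ent}(F)\ge\operatorname{Ent}(F\mid R)\ge\operatorname{Ent}(Z_1)-d\log(em)\ge-d\log(Cm).$$
Finally, $\operatorname{Ent}(F)\le\frac12\log\det(2\pi eV_m)$. ∎

### 5.3 Log-concavity cannot be dropped

**Proposition 5.5.** *Let $P_\tau=q\,\mathcal N(0,I_d)+(1-q)\,\mathcal N(0,\tau^2I_d)$ and $\alpha=20\sqrt d$, with $q\in(0,1)$ and $d$ large. For all large $\tau$, $O(1/q)$ samples suffice without privacy. If $\alpha$-accurate $(1,\delta)$-DP estimators on $n$ samples, with $\delta\le c/n$, exist for arbitrarily large $\tau$, then $n\ge c\sqrt d/q$.*

*Proof.* Among $\lceil10/q\rceil$ records, at least two come from the first component with probability $0.99$. As $\tau\to\infty$, the closest pair then comes from that component with probability tending to one. The squared errors of all records from that component have expected sum at most $11d$. So returning a member of the closest pair is $\alpha$-accurate.

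For the lower bound, take $n'=\lceil10qn\rceil$ samples from $\mathcal N(\mu,I_d)$. Fill each of $n$ slots independently: with probability $q$ use the next unused sample, and otherwise draw from $\mathcal N(0,\tau^2I_d)$. Abort if the samples run out, which has probability at most $0.1$. Then run the private estimator for $P_\tau$.

This procedure is $(1,\delta)$-DP. For $\mu$ in any fixed cube and $\tau$ large, it has error at most $\alpha$ with probability $2/3$. Theorem 5.1 for Gaussians gives $\alpha\ge cd/n'$, so $n'\ge c\sqrt d$. ∎

## 6 Conclusion and future work

For constant $\varepsilon$, the private sample complexity of a log-concave location family is determined, up to logarithms, by the covariances of its optimal non-private estimators. The term $\operatorname{tr}(\Sigma^{1/2})/n$ in (1) is the Gaussian case of $\operatorname{tr}(V_n^{1/2})/\sqrt n$.

Three questions remain open. The first is the exact dependence on $\varepsilon$ for general shapes. The second is whether the rate can be attained in polynomial time, given oracle access to the density. The third is whether the box is the easiest shape for every covariance, that is, whether $\operatorname{tr}(V_n^{1/2})\gtrsim\operatorname{tr}(\Sigma^{1/2})/n$ always holds.
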